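\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb,enumerate,esint,hyperref}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bT}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rdiv}{div}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp error estimates for graph based segregation learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how accurately segregation learning with three or more classes approximates its continuum model, in every dimension $d\ge2$ and with no assumption on the free boundary. Consider a graph of length scale $h$ on which Laplace learning has accuracy $\lambda+h^2$, in a suitably scaled sense, and harmonic functions obey an oscillation bound. We prove that the interior error exceeds the error on the labeled vertices by at most
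$C\lambda+Ch^{3/2}(h/(h+\sigma))^{\gamma}$ for every $\gamma<1/2$, where $\sigma$ is the distance to the third nearest class. On grids with exact boundary values this gives the uniform rate $h^{3/2}$, which is attained at every $Y$-shaped junction, and every order below two away from the junctions. On random geometric graphs on the torus with smooth positive density, the interior rate is $\veps^{3/2}+\sqrt{\log n/(n\veps^d)}$, and the first term is again sharp. With class labels on smooth regions we obtain the global rate $\veps+\sqrt{\log n/(n\veps^d)}$, and hence consistency down to the connectivity scale.
\end{abstract}

\maketitle

\section{Introduction}

Graph based semi-supervised learning starts from a finite set of data points $\cX$, weights $w_{xy}$ that measure their similarity, and a subset $\Gamma\subset\cX$ on which the class is known. The $k$ classes are encoded by the basis vectors $e_1,\dots,e_k$ of $\bR^k$. \emph{Laplace learning} \cite{ZGL} extends these vectors harmonically to $\cX$ and selects the largest component at each vertex.

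Bozorgnia, Fotouhi, Arakelyan and Elmoataz \cite{BFAE} proposed to treat the classes as competing populations that cannot share a vertex. Their \emph{segregation learning} solves
\begin{equation}\label{scheme}
v_i(x)=\max\Big(\cA v_i(x)-\sum_{j\ne i}\cA v_j(x),\,0\Big),\qquad x\in\cX\setminus\Gamma,\quad i=1,\dots,k,
\end{equation}
where $\cA$ is the weighted average over the neighbors. At most one component of $v(x)$ is positive, and it names the class of $x$. They derive \eqref{scheme} from a minimization problem, show that the minimizer is unique, and report favorable experiments. They single out consistency in the large data limit as a main theme of the subject, but do not study it for their model.

The continuous model behind \eqref{scheme} is
\begin{equation}\label{cont}
\text{minimize }\int a(x)\sum_{i=1}^k|\nabla u_i|^2\,dx\quad\text{subject to } u_i\ge0,\quad u_iu_j=0\ \ (i\ne j).
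\end{equation}
Here $a=1$ for a grid and $a=\rho^2$ for data drawn from a density $\rho$. Minimizers are harmonic maps into a tree with $k$ legs \cite{GS}, and they describe limits of strongly competing systems \cite{CTV,CL}. For two classes the function $v_1-v_2$ is harmonic, so \eqref{scheme} is Laplace learning. What is new for $k\ge3$ is that three classes can meet. The basic example is the state $Y$ whose three nonzero components are the restrictions of
\[
\big|\operatorname{Re}\,(x_1+\mathrm ix_2)^{3/2}\big|
\]
to the three sectors on which this function is positive. Junctions of this type are known to be regular \cite{OV}. The whole junction set is rectifiable of codimension two \cite{Alp}, and it may contain points of other types.

On grids, \eqref{scheme} goes back to Bozorgnia \cite{Boz}. Its solvability was studied in \cite{AB}, and Arakelyan \cite{Ara} proved convergence under a $C^2$ assumption on the components, which $Y$ does not satisfy. Hesse, Rumpf and Sturm \cite{HRS} proved convergence of a discretization of harmonic maps from planar domains into such trees. For smooth targets see \cite{GLM}. On random graphs, rates are available for linear methods, for instance \cite{CST} for Laplace learning and \cite{BCMHY} for Poisson learning, both at length scales well above connectivity. The scalar equation on sparse Poisson clouds is treated in \cite{AV}. To our knowledge the exact order of convergence of \eqref{scheme} for $k\ge3$ has not been determined, even on the square grid.

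In this paper we reduce this question to the linear one. Suppose that the edges have length at most $h$, that Laplace learning has accuracy $\lambda+h^2$, and that graph harmonic functions satisfy an oscillation bound (see (G1)--(G3) below). Theorem \ref{main} states that, on compact subsets of the domain of $u$,
\[
|v(x)-u(x)|\le(\text{error on the labels})+C\lambda+Ch^{3/2}\Big(\frac{h}{h+\sigma(x)}\Big)^{\gamma}\qquad\text{for every }\gamma<\tfrac12,
\]
where $\sigma(x)$ is the distance from $x$ to the third nearest class. So the nonlinearity costs $h^{3/2}$ at the junctions, and this cost decays to almost $h^2$ away from them. The exponent $3/2$ is optimal, and the estimate is false for $\gamma>1/2$. Section \ref{sec:appl} applies the theorem to grids and to random geometric graphs. In these applications the labels occupy regions or boundaries. We do not treat a bounded number of labels.

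Consistency and the maximum principle alone do not give this result. Even for $Y$ in the plane they give $h^{3/2}\log(1/h)$ at the junction and $h^{3/2}$ far from it. The additional mechanism is topological. The linearized error changes sign when it is carried once around a triple junction, and so the junction cannot act on it as a source. We combine this fact with a barrier that adds up the size of $u$ over all scales at which three classes are visible. The limiting argument uses the half-relaxed limits of \cite{BS}. The sign change is exploited through a Hardy inequality of the kind used for magnetic fields in \cite{LW}.

\section{Calculus on graphs and statement of the estimate}

Let $d\ge2$ and $k\ge3$. Let $\cX$ be the vertex set of a finite connected graph in $\bR^d$ or in the flat torus $\bT^d=\bR^d/\bZ^d$, with symmetric weights $w_{xy}\ge0$. We write
\[
\deg x=\sum_yw_{xy},\qquad \cA g(x)=\frac1{\deg x}\sum_yw_{xy}g(y),\qquad \cL g=\deg\cdot\,(g-\cA g).
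\]
A function is \emph{graph harmonic} where $g=\cA g$ and \emph{graph subharmonic} where $g\le\cA g$. If the set $V$ omits some vertex, $g^V$ denotes the function that is graph harmonic in $V$ and equals $g$ outside $V$. Thus $g^V(y)=\int g\,d\mu^V_y$, where $\mu_y^V$ is the exit distribution from $V$ of the random walk started at $y$.

On $\bR^k$ we use the norm $|z|=\sum_i|z_i|$, and we put
\[
\Sigma=\{z\in\bR^k:\ z_i\ge0,\ z_iz_j=0\text{ for }i\ne j\},\qquad \hat z_i=z_i-\sum_{j\ne i}z_j .
\]
Checking the two cases of equal and different legs, we find for $z,z'\in\Sigma$ that
\begin{equation}\label{dist}
|z-z'|=\max_l(\hat z_l-\hat z'_l).
\end{equation}
If $i\ne j$ and all components of $z$ other than $z_i,z_j$ vanish, the maximum is attained at $l=i$ or $l=j$. Every solution $v:\cX\to\Sigma$ of \eqref{scheme} satisfies
\begin{equation}\label{super}
\hat v_i\ge\cA\hat v_i\quad\text{on }\cX\setminus\Gamma ,
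\end{equation}
as in \cite{BFAE}. This is immediate where $v_i>0$ or $v=0$. Where $v_j>0$ for some $j\ne i$, we have $\hat v_i=-\cA\hat v_j\ge\cA\hat v_i$, because $\hat v_i+\hat v_j\le0$.

Let $\Omega$ be a bounded connected open set, and let $a$ be smooth and positive on $\overline\Omega$. A function $f$ is \emph{$a$-harmonic} if $\rdiv(a\nabla f)=0$. A \emph{segregated state} is a map $u\in H^1_{\rm loc}(\Omega;\Sigma)$ that minimizes \eqref{cont} under compactly supported changes. Let $\sigma(x)=\sigma_u(x)\in[0,\infty]$ be the third smallest of the $k$ numbers $\dist(x,\{u_i>0\})$. When finite, this function is $1$-Lipschitz. The \emph{junction set} is $S=S_u=\{\sigma=0\}$.

Given $h>0$, $\lambda\ge0$ and $M\ge1$, we call the graph \emph{$(h,\lambda,M)$-accurate} in $\Omega$ if the following conditions hold. In (G2) and (G3), $B=B_r(x)$ is any ball centered at a vertex with $Mh\le r\le1/M$ and $B_{4r}(x)\subset\Omega$.
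\begin{enumerate}[(G1)]
\item Edges have length at most $h$, and every point of $\Omega$ is within distance $Mh$ of a vertex.
\item If $f$ is $a$-harmonic in $B_{4r}(x)$, then
\[
|f^B-f|\le\Big(\frac\lambda r+\frac{Mh^2}{r^2}\Big)\osc_{B_{4r}(x)}f\quad\text{on }\cX\cap B.
\]
\item If $0\le g\le1$, then $|g^B(y)-g^B(x)|\le1/2$ for all vertices $y$ with $|y-x|<r/M$.
\end{enumerate}
These conditions involve only the scalar graph Laplacian. We write $\partial\Gamma$ for the set of labeled vertices that have an unlabeled neighbor.

\begin{theorem}\label{main}
Let $u$ be a segregated state in $\Omega$ with at least three nonzero components. Let $D\Subset\Omega$ be open, $M\ge1$ and $0\le\gamma<1/2$. There are $C,h_0>0$, depending only on these data and $a$, with the following property. Suppose that the graph is $(h,\lambda,M)$-accurate in $\Omega$ with $h,\lambda\le h_0$, that $\cX\setminus\Gamma\subset D$, and that $v:\cX\to\Sigma$ solves \eqref{scheme}. Then, for all $x\in\cX\setminus\Gamma$,
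\begin{equation}\label{est}
|v(x)-u(x)|\le\max_{\partial\Gamma}|v-u|+C\lambda+Ch^{3/2}\Big(\frac h{h+\sigma(x)}\Big)^{\gamma}.
\end{equation}
\end{theorem}

The proof occupies the next three sections.

\section{Segregated states near junctions}

We first recall the known theory. A segregated state is locally Lipschitz and satisfies
\begin{equation}\label{classS}
\rdiv(a\nabla u_i)\ge0,\qquad\rdiv(a\nabla\hat u_i)\le0,
\end{equation}
see \cite{GS,CTV}. The weight is covered by the Riemannian theory of \cite{GS}, applied on $\Omega\times\mathbb S^1$ with the metric $dx^2+a^2dt^2$. For $a=1$, conversely, \eqref{classS} implies minimality \cite{WZ}. In an open set where all components other than $u_i,u_j$ vanish, \eqref{classS} shows that $\hat u_i=-\hat u_j$ is $a$-harmonic.

Let $u\not\equiv0$, and put $A(x,r)=A_u(x,r)=\sup_{B_r(x)}|u|$. In this section centers lie in an arbitrary compact set $K\subset\Omega$, and radii are at most a small number $r_*$. The constants $c,C,r_*$ depend on $u$, $a$ and $K$. In proofs we enlarge $K$ slightly when needed.

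Let $I(r)=r^{2-d}\int_{B_r(x)}a|\nabla u|^2$ and $J(r)=r^{1-d}\int_{\partial B_r(x)}a|u|^2$. By Almgren's monotonicity formula \cite{GS}, the \emph{frequency} $N(x,r)=I/J+Cr$ is bounded and nondecreasing in $r$, and $(\log J)'=2N/r+O(1)$. For $a=1$ both corrections are absent, and constant frequency means homogeneity. Subharmonicity gives $J\asymp A^2$. Together with the Lipschitz estimate of \cite{GS} this yields
\begin{equation}\label{freq}
\frac{A(x,t)}{A(x,r)}\asymp\exp\int_r^tN(x,\xi)\frac{d\xi}\xi,\qquad \operatorname{Lip}(u;B_{2r}(x))\le\frac{CA(x,r)}r .
\end{equation}
Hence, if $x_n\in K$ and $r_n\to0$, a subsequence of $u^n=u(x_n+r_n\,\cdot)/A(x_n,r_n)$ converges locally uniformly to a segregated state $U$ in $\bR^d$ with $a=1$, which vanishes on no ball. We call $U$ a \emph{blow-up}. When $x_n=x$ is fixed, $U$ is a \emph{tangent cone}, and it is homogeneous of degree $N(x,0+)$.

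We use four facts about nonzero segregated states $U$ with $a=1$.
\begin{enumerate}[(R1)]
\item If $U$ is homogeneous and has at least three nonzero components, its degree is at least $3/2$ (\cite{ST}, see also \cite[Corollary 3.6]{OV}).
\item $S_U$ has locally finite $\cH^{d-2}$ measure (\cite[Theorem 1.7]{Alp}, and \cite{CTV} for $d=2$). In particular it is polar.
\item Near a zero of frequency $3/2$, the set $S_U$ is a $C^1$ manifold of dimension $d-2$ consisting of points of frequency $3/2$. There $\{U=0\}$ consists of three hypersurfaces that are $C^1$ up to $S_U$ and meet along it at angles $2\pi/3$ \cite[Theorem 1.1]{OV}.
\item Outside a set of Hausdorff dimension at most $d-3$, empty if $d=2$, each point of $S_U$ has a tangent cone depending on two variables only. The modulus of such a cone is $c\varrho^{m/2}|\cos(m\vartheta/2)|$ in polar coordinates, with $m$ an integer. This is the Almgren--Federer stratification \cite{Whi} combined with the planar classification \cite{CTV}.
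\end{enumerate}

The first lemma is a version of the clean-up lemma of \cite{CKL} that needs no flatness assumption.

\begin{lemma}\label{clean}
There is $c_0>0$ such that $\sup_{B_r(x)}u_i\le c_0A(x,r)$ implies $u_i=0$ in $B_{r/2}(x)$. Consequently $\sigma_{u^n}\to\sigma_U$ locally uniformly along every blow-up sequence.
\end{lemma}

\begin{proof}
Rescale so that $B_r(x)=B_1$ and $A(x,r)=1$. By \eqref{freq} there is $\Lambda$ such that, whenever $B_t(y)\subset B_1$, we have $|u|\ge c_1t^\Lambda$ on some ball of radius $ct$ in $B_{t/2}(y)$. Let $R\le1$, $m=\sup_{B_R}u_i$ and $t=(2m/c_1)^{1/\Lambda}$. If $m>0$ and $B_t(y)\subset B_R$, then $|u|>u_i$ on the small ball, so $u_i=0$ there. As $u_i$ is a subsolution, $u_i(y)\le(1-c_2)m$. Thus the supremum drops by the factor $1-c_2$ when the radius drops by $Cm^{1/\Lambda}$. On iterating, the total loss of radius is at most $Cc_0^{1/\Lambda}$, which is less than $1/2$ for small $c_0$.

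If $U_i\not\equiv0$ in a ball, the same holds for $u_i^n$ with $n$ large. If $U_i\equiv0$ in a ball, the first part shows that $u_i^n$ eventually vanishes on each compact subset of it. This gives pointwise convergence of the $1$-Lipschitz functions $\sigma_{u^n}$.
\end{proof}

By Lemma \ref{clean} and (R1), $N(x,0+)\ge3/2$ for all $x\in S$. We need a form of this bound that also holds when three classes come close without meeting.

\begin{lemma}\label{growth}
Let $0<r\le t\le r_*$ and $0<\theta<2$. Then
\begin{enumerate}[(i)]
\item $A(x,r)\le C(r/t)^{3/2}A(x,t)$ if $\sigma(x)\le r$;
\item $A(x,t)/t^2\le C\,(A(x,r)/r^2+1)$;
\item $|\{\sigma<r\}\cap B_t(x)|\le C_\theta\,(r/t)^\theta\,t^d$.
\end{enumerate}
Blow-ups satisfy (i) and (iii) for all centers and radii.
\end{lemma}

\begin{proof}
$(i)$ We claim that there is a large $R$ such that, if $\sigma(x)\le r\le R^{-2}$, then either $N(x,Rr)\ge3/2$ or $B_{Rr}(x)$ meets $S$. Otherwise take counterexamples with $R_n\to\infty$, and blow up at the scale $r_n$. The limit $U$ has at least three nonzero components, and $A_U(0,\xi)\le C\xi^{3/2}$ for $\xi\ge1$.

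In $B_{R_n}$ the function $|u^n|$ is locally the modulus of a solution of the rescaled linear equation. This solution is unique up to sign, by unique continuation. Since the ball is simply connected, $|u^n|=|F_n|$ for a single solution $F_n$; compare \cite{ST} and \cite[Lemma 3.4]{OV}. In the limit $|U|=|F|$, where $F$ is entire, harmonic and of subquadratic growth, hence affine. So $U$ has at most two nonzero components. This contradiction proves the claim.

If $t\le4Rr$ or $r>R^{-2}$, then (i) is trivial. Otherwise apply \eqref{freq} at $x$ between the radii $Rr$ and $t$, or at a point of $S\cap B_{Rr}(x)$ between the radii $2Rr$ and $t/2$.

$(ii)$ If $N(x,t)\le2$, apply \eqref{freq} on $[r,t]$. If $N(x,t)>2$, apply it on $[t,r_*]$ to get $A(x,t)\le Ct^2$.

$(iii)$ There is $c>0$ such that, for $t\le c$, the set $\{\sigma\le ct\}\cap B_t(x)$ is covered by finitely many balls with centers in $\overline B_t(x)$, radii $t_j\le t/2$, and $\sum t_j^{d-\theta}\le t^{d-\theta}$. Indeed, by (R2) the set $S_U\cap\overline B_1$ has such an open cover for every blow-up $U$, so a sequence of counterexamples would contradict Lemma \ref{clean}. Start from $B_t(x)$, and repeatedly replace each ball of radius at least $r/c$ by its cover. We end with a cover of $\{\sigma<r\}\cap B_t(x)$ by balls of radii $t_j<r/c$ with $\sum t_j^{d-\theta}\le t^{d-\theta}$. This gives (iii).

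The last assertion follows by passing to the limit with Lemma \ref{clean}.
\end{proof}

\section{Barrier method}

From now on $u$ and $D$ are as in Theorem \ref{main}. Fix a connected open set $D'$ with $D\Subset D'\Subset\Omega$. Take $K=\overline{D'}$, and take $r_*\le1$ smaller than $\dist(D,\partial D')/10$. The estimate \eqref{est} becomes stronger as $\gamma$ increases, so we may assume that
\[
\kappa:=\tfrac12-\gamma>0\ \text{ is small},\qquad\text{and we put}\quad p:=\tfrac32+\gamma=2-\kappa .
\]
For parameters $H>0$ and $\Theta\ge H^p$, and for $x\in K$, define
\[
s(x)=\max(\sigma(x),H),\qquad E(x,r)=\Big(\frac Hr\Big)^pA(x,r)+\Theta r^\kappa,\qquad \Phi(x)=\int_{s(x)}^{r_*}E(x,r)\frac{dr}r,
\]
with $\Phi(x)=0$ if $s(x)\ge r_*$. The quantity $E(x,r)$ is the error allowed at the scale $r$. Lemma \ref{growth} and \eqref{freq} give, with constants independent of $H$, $\Theta$ and $\kappa$,
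\begin{align}
E(x,t)&\le C(t/r)^\kappa E(x,r)&&\text{if }r\le t\le r_*,\label{E1}\\
E(x,r)&\le C(t/r)^\gamma E(x,t)&&\text{if }\sigma(x)\le r\le t\le r_*,\label{E2}\\
|E(y,r)-E(x,r)|&\le C\,\frac{|x-y|}r\,E(x,r)&&\text{if }|x-y|\le r\le r_*.\label{E3}
\end{align}
Since $A(x,r)\le Cr^{3/2}$ for $r\ge\sigma(x)$, we also have
\begin{equation}\label{Phi}
\Phi(x)\le C_\gamma\big(H^ps(x)^{-\gamma}+\Theta\big).
\end{equation}
The next lemma shows that $\Phi$ is strictly superharmonic when averaged over a suitable ball.

\begin{lemma}\label{barrier}
There are $R\ge2$ and $c>0$, independent of $H,\Theta,\kappa$, with the following property. If $R^\kappa\le2$, $x\in D$ and $t:=Rs(x)\le r_*/3$, then
\[
\fint_{B_t(x)}\Phi\le\Phi(x)-c\,E(x,s(x)).
\]
\end{lemma}

\begin{proof}
For $y\in B_t(x)$ we have $s(y)\le2t$, and
\[
\Phi(y)-\Phi(x)=\int_{s(y)}^{2t}E(y,r)\frac{dr}r+\int_{2t}^{r_*}\big(E(y,r)-E(x,r)\big)\frac{dr}r-\int_{s(x)}^{2t}E(x,r)\frac{dr}r .
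\]
We apply \eqref{E1}--\eqref{E3}, using $\gamma,\kappa\le1/2$. The first integral is at most $C(t/\sigma(y))^{1/2}E(x,t)$. By Lemma \ref{growth}(iii) with $\theta=1$, its average over $y$ is at most $CE(x,t)$. The second integral is at most
\[
CE(x,t)\int_{2t}^\infty(t/r)^{1/2}\frac{dr}r\le CE(x,t).
\]
The third is at least $C^{-1}R^{-\kappa}E(x,t)\log R$. These constants do not depend on $R$. So for large $R$ the average of $\Phi(y)-\Phi(x)$ is at most $-E(x,t)$, and \eqref{E2} completes the proof.
\end{proof}

We fix this $R$, and then fix $\kappa$ with $R^\kappa\le2$. From here on constants may depend on both.

\section{The main error estimate}

\subsection{Two lemmas on the graph}

If $\lambda>h$, we may replace $h$ by $\lambda$. This preserves (G1)--(G3), and the last term of \eqref{est} is then at most $C\lambda$. So we assume $\lambda\le h$. Put $W=\max_{\partial\Gamma}|v-u|$. The values of $v$ on $\Gamma\setminus\partial\Gamma$ do not enter \eqref{scheme}, so we may assume that $|v-u|\le W$ on all of $\Gamma\cap\Omega$.

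\begin{lemma}\label{submean}
Let $B=B_r(x)$ be as in (G2), let $t\ge W$, and put $q_i=(\hat u_i-\hat v_i-t)^+$. For every vertex $y\in B$,
\[
q_i(y)\le\int q_i\,d\mu_y^B+2e,\qquad\text{where } e=\osc_{B_{4r}(x)}\hat u_i.
\]
If, for some $j\neq i$, all components of $u$ other than $u_i,u_j$ vanish in $B_{4r}(x)$, the same holds with $e=(\lambda/r+Mh^2/r^2)\osc_{B_{4r}(x)}\hat u_i$.
\end{lemma}

\begin{proof}
Let $g$ be the constant $\hat u_i(x)$ in the first case, and $g=(\hat u_i)^B$ in the second. Then $g$ is graph harmonic in $B$, and $|g-\hat u_i|\le e$ at all vertices in $B$ or adjacent to it. The function $(g-\hat v_i-t-e)^+$ vanishes at labeled vertices. By \eqref{super} it is graph subharmonic at the other vertices of $B$. It is therefore graph subharmonic in $B$, and it lies between $q_i-2e$ and $q_i$.
\end{proof}

\begin{lemma}\label{exit}
Let $x\in K$ be a vertex. As $r\to0$ and $h/r\to0$, the image of $\mu_x^{B_r(x)}$ under $y\mapsto(y-x)/r$ converges weakly to the uniform probability measure on the unit sphere. The convergence is uniform in $x$ and in the graph.
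\end{lemma}

\begin{proof}
Take any sequence with $r\to0$ and $h/r\to0$. By (G1), every limit $\mu$ is a probability measure on the unit sphere. Let $P$ be a harmonic polynomial. The solutions of $\rdiv(a(x+r\,\cdot)\nabla f)=0$ in $B_4$ with boundary values $P$ converge uniformly to $P$. So (G2) gives $\int P\,d\mu=P(0)$. Harmonic polynomials are dense in the continuous functions on the sphere, and the claim follows.
\end{proof}

Suppose that functions $g_n$ are defined on finite sets that become dense. Their \emph{upper limit} at $y$ is the largest limit of $g_n(y_n)$ along subsequences with $y_n\to y$. It is an upper semicontinuous function $g$. If probability measures $\mu_n$ on these sets converge weakly to $\mu$, and are supported in a compact set near which the $g_n$ are uniformly bounded, then $\limsup\int g_n\,d\mu_n\le\int g\,d\mu$. By the compactness theorem for $\Gamma$-convergence, we can pass to a subsequence for which each value $g(y)$ is the limit of $g_n(y_n)$ along the whole sequence, for some $y_n\to y$. We always do so.

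\subsection{Proof of Theorem \ref{main}}

\textbf{Step 1: A contact point.}
Suppose that the theorem is false. Then there are graphs and solutions with $\lambda_n\le h_n\to0$ for which \eqref{est} fails with $C=n$. Choose $L_n\to\infty$ with $L_nh_n\to0$ and $L_n^3/n\to0$. We often omit the index $n$. Define $\Phi$ with
\[
H=Lh,\qquad\Theta=H^p+L\lambda .
\]
By \eqref{Phi}, $\Phi+L\Theta\le CL^3(\lambda+h^p(h+\sigma)^{-\gamma})$. Hence, for large $n$,
\begin{equation}\label{contact}
m_n:=\max_{\cX\cap D'}\big(|v-u|-\Phi\big)\ge W+L\Theta .
\end{equation}
The maximum is attained at an unlabeled vertex $x_n\in D$. Put $s_n=s(x_n)$.

\medskip
\textbf{Step 2: We show that $s_n\to0$.}
Otherwise a subsequence of $x_n$ converges to a point $x_*\in\overline D\setminus S$. Let $Z$ be the upper limit of $(|v-u|-W)^+/(m_n-W)$ in $D'\setminus S$. On compact subsets of $D'\setminus S$ we have $\Phi\le C\Theta=o(m_n-W)$. Therefore $Z\le1$, $Z(x_*)=1$, and $Z=0$ outside $\overline D$.

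Let $Z(y)=1$, and let $r$ be small. Apply Lemma \ref{submean} with $t=W$, and \eqref{dist}, in balls of radius $r$ centered at vertices that realize $Z(y)$. Here $e\le C_r(\lambda+h^2)=o(m_n-W)$. So every limit of the exit distributions is carried by $\{Z=1\}$. By Lemma \ref{exit}, the set $\{Z=1\}$ then meets $B_{r/2}(y')$ for every $y'\in\partial B_r(y)$. The smallness required of $r$ is locally uniform in $y$.

It follows that the relatively closed set $\{Z=1\}$ is open. Otherwise take a point $y'$ outside it but very close to one of its points, let $y$ be a nearest point of the set to $y'$, and apply the above with $r=|y-y'|$. The set $D'\setminus S$ is connected, because $\cH^{d-1}(S\cap D')=0$ by Lemma \ref{growth}(iii). Thus $Z\equiv1$, a contradiction.

\medskip
\textbf{Step 3: Blow-up.}
Put $A_n=A(x_n,s_n)$ and $E_n=E(x_n,s_n)$, and use the coordinate $y=(x-x_n)/s_n$. Along a subsequence $u/A_n$ converges to a blow-up $U$, and
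\[
\frac H{s_n}\to\tau\in[0,1],\qquad \frac{(H/s_n)^pA_n}{E_n}\to\alpha\in[0,1],\qquad\frac s{s_n}\to\bar s:=\max(\sigma_U,\tau).
\]
Note that $\bar s(0)=1$. In the rescaled ball $B_{2R}$ define
\[
t_n=m_n+\inf_{B_{2R}}\Phi,\qquad\Psi_n=\frac{\Phi-\inf_{B_{2R}}\Phi}{E_n},\qquad q_i^n=\frac{(\hat u_i-\hat v_i-t_n)^+}{E_n}.
\]
Then $t_n\ge W$. By \eqref{dist} and \eqref{contact}, $\max_iq_i^n\le\Psi_n$ at all vertices, with equality at $y=0$.

Split the integral that defines $\Phi$ at the radius $3Rs_n$. By \eqref{E1} and \eqref{E3}, the part above this radius, divided by $E_n$, is uniformly Lipschitz in $y$. The part below it, divided by $E_n$, converges locally uniformly in $\{\bar s>0\}$. So along a subsequence $\Psi_n\to\Psi$ locally uniformly in $B_{2R}\cap\{\bar s>0\}$, where
\begin{equation}\label{Psi}
0\le\Psi(y)\le C+\alpha\int_{\bar s(y)}^{3R}A_U(y,r)\frac{dr}{r^{p+1}}\le C+C\alpha\,\bar s(y)^{-\gamma}.
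\end{equation}
Lemma \ref{barrier} and Fatou's lemma give $\fint_{B_R}\Psi<\Psi(0)$.

Let $Q_i$ be the upper limit of $q_i^n$, and now let $Z=\max_iQ_i$. Then $0\le Z\le\Psi$ on $\{\bar s>0\}$, and $Z(0)=\Psi(0)$. To reach a contradiction it suffices to prove
\begin{equation}\label{goal}
Z(0)\le\fint_{B_R}Z .
\end{equation}

Consider a ball in $B_{2R}$ in which all components of $U$ other than $U_i,U_j$ vanish. We call it an \emph{$(i,j)$-ball}. By Lemma \ref{clean}, the same components of $u$ vanish on its compact subsets for large $n$. Hence $Z=\max(Q_i,Q_j)$ there. Apply Lemma \ref{submean} in a small ball of fixed rescaled radius $r$. Since $A_n\le Cs_n^{3/2}$, the error satisfies
\[
e\le C_r\Big(\frac\lambda{s_n}+\frac{h^2}{s_n^2}\Big)A_n\le\frac{C_r}L\Big(\Theta s_n^{1/2}+\frac{H^2}{s_n^2}A_n\Big)\le\frac{C_rE_n}L .
\]
By Lemma \ref{exit}, $Q_i$ and $Q_j$ satisfy the sub-mean value inequality on all small spheres. Thus they are subharmonic in the $(i,j)$-ball, and $Z$ is subharmonic in $B_{2R}\setminus S_U$. It remains to cross $S_U$.

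\medskip
\textbf{Step 4: The case of bounded $\Psi$.}
By (R2), the restriction of $Z$ to $B_{2R}\setminus S_U$ extends to a subharmonic function $\tilde Z$ in $B_{2R}$. If $0\notin S_U$, this gives \eqref{goal}. If $0\in S_U$, then $\tau=1$ and so $A_n\le CE_n$. The first part of Lemma \ref{submean} and the Lipschitz bound in \eqref{freq} now give
\[
Z(0)\le\fint_{\partial B_r}Z+Cr=\fint_{\partial B_r}\tilde Z+Cr
\]
for small $r$. Letting $r\to0$ we get $Z(0)\le\tilde Z(0)$, and \eqref{goal} follows again.

\medskip
\textbf{Step 5: The junctions when $\Psi$ is unbounded.}
In the remaining case, \eqref{Psi} forces $\tau=0$ and $\alpha>0$. Hence
\begin{equation}\label{linear}
0\notin S_U,\qquad A_n/E_n\to\infty,\qquad Z\le C\sigma_U^{-\gamma}.
\end{equation}
By \eqref{E1}, $\alpha A_U(0,r)\le Cr^2$ for $r\ge1$. So the frequency of $U$ is at most $2$ at every center and radius.

Suppose that a point of $S_U$ has a tangent cone as in (R4) with $m\ge4$. Then the frequency about that point is identically $2$, so $U$ is itself such a cone with $m=4$. A ball that meets three of its four quadrants has radius at least a constant times the distance of its center from the axis. Thus $A_U(y,r)\le Cr^2$ for $r\ge\sigma_U(y)$. Since $p<2$, \eqref{Psi} shows that $\Psi$ is bounded, which we have excluded.

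Let $S'$ be the set of points of $S_U$ with frequency different from $3/2$. By (R3), (R4) and the preceding paragraph, $S'$ is closed and has dimension at most $d-3$. It is empty if $d=2$.

\medskip
\textbf{Step 6: The error has a sign.}
We claim that $Q_iQ_j=0$ at each point $y$ of an $(i,j)$-ball where $U(y)\ne0$. Say $U_i(y)>0$. In a neighborhood of $y$ we have $u_i\ge cA_n$ and $|v-u|\le t_n+CE_n$. Consider a vertex in this neighborhood. If $v$ is a multiple of $e_i$ there, then $\hat u_j-\hat v_j=-(\hat u_i-\hat v_i)$, and at most one of these numbers exceeds $t_n\ge0$. Otherwise, by \eqref{linear},
\[
\hat u_j-\hat v_j\le|v|-u_i=|v-u|-2u_i<t_n .
\]
So $q_i^nq_j^n=0$ near $y$ for large $n$.

Suppose that $Q_i(y)$ and $Q_j(y)$ are both positive, and that they are realized along vertices $y_n$ and $y_n'$. Choose $r$ so small that $q_l^n\le\frac{10}9Q_l(y)$ in $B_{2r}(y)$ for $l=i,j$ and large $n$. Let $B=B_r(y_n)$. Lemma \ref{submean} gives
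\[
\mu^B_{y_n}\{q_i^n>0\}\ge\tfrac9{10}-o(1),\qquad\mu^B_{y_n'}\{q_j^n>0\}\ge\tfrac9{10}-o(1).
\]
The two sets are disjoint and $|y_n-y_n'|\to0$. This contradicts (G3) for the indicator function of the first set, and the claim follows.

Define $g=2Q_i-Z$ on each set $\{U_i>0\}$. In an $(i,j)$-ball put $F=U_i-U_j$. By the claim, almost everywhere in this ball,
\[
\phi:=g\sgn F=Q_i-Q_j,\qquad|\phi|=Z .
\]
Locally bounded subharmonic functions belong to $H^1_{\rm loc}$, so $\phi\in H^1_{\rm loc}$.

Now continue the harmonic function $F$, with $|F|=|U|$, once around $S_U$ near a point of frequency $3/2$. By (R3) it changes sign three times, and so it returns as $-F$. The function $g$ is single valued. Hence $\phi$ returns as $-\phi$.

\medskip
\textbf{Step 7: Triple junctions are removable.}
Near a point of $B_{2R}\cap S_U\setminus S'$, straighten $S_U$ by a $C^1$ change of variables whose differential at that point is an isometry. Let $(\varrho,\vartheta)$ be polar coordinates in the normal planes. By (R3), $\sigma_U\asymp\varrho$, so $Z\le C\varrho^{-\gamma}$.

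A function with $\psi(\vartheta+2\pi)=-\psi(\vartheta)$ satisfies $\int_0^{2\pi}|\psi'|^2\ge\frac14\int_0^{2\pi}\psi^2$. Fix $\beta\in(\gamma,1/2)$. If $V$ is a sufficiently small neighborhood of the point, there is $b>\beta\sup_V|\nabla\varrho|$ such that
\begin{equation}\label{hardy}
b\,\|\chi Z/\varrho\|_{L^2}\le\|\nabla(\chi Z)\|_{L^2}\le\|Z\nabla\chi\|_{L^2}
\end{equation}
for all Lipschitz $\chi\ge0$ with compact support in $V\setminus S_U$. For the first inequality, apply the one-dimensional bound to $\chi\phi$ on almost every circle. The second follows by testing $\Delta Z\ge0$ with $\chi^2Z$.

Let $0\le\zeta\in C_c^\infty(V)$ and $\chi=\zeta\min(1,(\varrho/t)^\beta)$. Since $\beta>\gamma$, we have $\chi Z/\varrho\in L^2$. Cutting off near $S_U$ then shows that \eqref{hardy} holds for this $\chi$ too. Therefore
\[
\big(b-\beta\sup_V|\nabla\varrho|\big)\,\|\chi Z/\varrho\|_{L^2}\le\|Z\nabla\zeta\|_{L^2}<\infty .
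\]
Letting $t\to0$, we find $Z/\varrho\in L^2_{\rm loc}(V)$.

Take smooth functions $0\le\psi_t\le1$ that vanish for $\varrho<t$, equal $1$ for $\varrho>3t$, and satisfy $|\nabla^j\psi_t|\le Ct^{-j}$ for $j=1,2$. We have $\int Z\Delta(\zeta\psi_t)\ge0$. On the support of $\zeta$, the Cauchy--Schwarz inequality gives
\[
t^{-2}\int_{\{\varrho<3t\}}Z\le C\|Z/\varrho\|_{L^2(\{\varrho<3t\})}\to0 .
\]
Hence $\int Z\Delta\zeta\ge0$. So $\Delta Z\ge0$ as a distribution in $B_{2R}\setminus S'$.

\medskip
\textbf{Step 8: The remaining junctions are removable.}
Since $4\gamma<2$, Lemma \ref{growth}(iii) and \eqref{linear} give $Z\in L^4(B_{2R})$. Let $d\ge3$ and $0\le\zeta\in C_c^\infty(B_{2R})$. Because $\cH^{d-8/3}(S')=0$, there are smooth functions $0\le\psi_l\le1$ that equal $1$ near $S'\cap\operatorname{supp}\zeta$ and tend to $0$ in $W^{2,4/3}$; see \cite[Lemmas 3.1 and 3.2]{HP}. Passing to the limit in $\int Z\Delta(\zeta(1-\psi_l))\ge0$, we obtain $\int Z\Delta\zeta\ge0$.

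Thus, in every dimension, $Z$ agrees almost everywhere with a subharmonic function in $B_{2R}$. The two agree everywhere near $0$, since $0\notin S_U$ and $Z$ is subharmonic there. This proves \eqref{goal}, and with it the theorem. \qed

\section{Grids and random geometric graphs}\label{sec:appl}

We consider two kinds of labels.
\begin{enumerate}[(A)]
\item \emph{Exact values.} The state $u$ and the set $D$ are as in Theorem \ref{main}. The unlabeled vertices are those in $D$, and $v=u$ on $\partial\Gamma$.
\item \emph{Class labels.} The boundary of $\Omega$ is smooth, each of its components carries one of the labels $e_1,\dots,e_k$, and at least three labels occur. The state $u$ minimizes \eqref{cont} with these boundary values. The unlabeled vertices are those in $\Omega$, and each vertex of $\partial\Gamma$ carries the label of the nearest boundary point.
\end{enumerate}
We call $x_0$ a \emph{$Y$-point} if $r^{-3/2}u(x_0+r\,\cdot)$ converges locally uniformly, as $r\to0$, to a positive multiple of $Y$, up to a rotation and a relabeling of the components.

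\subsection{From the interior to the boundary}

In case (B), $\hat u_i$ is bounded below by the $a$-harmonic function with the same boundary values. So there is a small $t>0$ such that, within distance $3t$ of $\partial\Omega$, the component of $u$ belonging to the nearest label is at least $1/2$. In this collar $f=|u|$ is $a$-harmonic and smooth up to $\partial\Omega$. Let $V=\{x\in\Omega:\dist(x,\partial\Omega)<2t\}$. Let $g$ be $a$-harmonic in $V$, equal to $0$ on $\partial\Omega$ and to $1$ on the rest of $\partial V$. Extend $f$ and $g$ smoothly to a neighborhood of $\overline V$.

\begin{proposition}\label{collar}
In case (B), let the graph be $(h,\lambda,M)$-accurate in $\Omega$. Suppose that $|f^V-f|+|g^V-g|\le\nu$ on $\cX\cap V$ and $|f-1|\le\nu$ on $\partial\Gamma$. If $h,\lambda,\nu$ are small, then \eqref{est} holds on all of $\cX\cap\Omega$, with $C\nu$ in place of its first term.
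\end{proposition}

\begin{proof}
Let $W$ and $W'$ be the maxima of $|v-u|$ over the vertices of $\Omega$ whose distance from $\partial\Omega$ lies in $(0,t]$ and in $[2t,2t+h]$, respectively. In the part of $V$ with label $e_i$, the function $|f^Ve_i-v|$ is graph subharmonic, by \eqref{dist} and \eqref{super}. The maximum principle bounds it by $\nu+W'(g^V+Ch)$. Within distance $t$ of $\partial\Omega$ we have $g\le1-2c$, and so $W\le2\nu+(1-c)W'$.

Apply Theorem \ref{main} with $D=\{x\in\Omega:\dist(x,\partial\Omega)>t\}$, regarding all other vertices as labeled. Since $\sigma\ge t/2$ at the vertices defining $W'$, we get $W'\le W+C(\lambda+h^{3/2+\gamma})$. Thus $W\le C(\nu+\lambda+h^{3/2+\gamma})$, and the same theorem gives the claim in $D$.
\end{proof}

\subsection{Grids}

Let $a=1$. In case (A) we use the nearest neighbor graph of $h\bZ^d$ in a large cube, with unit weights. In case (B) we use $h\bZ^d\cap\Omega$, fitted to the boundary as follows. An edge that leaves a grid point and meets $\partial\Omega$ is cut at the first such point, which becomes a labeled vertex. If the cut edge has length $\theta h$, it gets the weight $1/\theta$.

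\begin{theorem}\label{grid}
In cases (A) and (B), for each $\gamma\in[0,1/2)$ and all small $h$, the solution of \eqref{scheme} on the grid satisfies
\[
|v-u|\le Ch^{3/2}\Big(\frac h{h+\sigma}\Big)^\gamma\ \text{ on }\cX\setminus\Gamma,\qquad\Big(h^d\sum_{\cX\setminus\Gamma}|v-u|^4\Big)^{1/4}\le Ch^{3/2+\gamma}.
\]
If the unlabeled region contains a $Y$-point, then for all small $h$
\[
ch^{3/2}\le\max_{\cX\setminus\Gamma}|v-u|\le Ch^{3/2}.
\]
\end{theorem}

\begin{proof}
Condition (G1) is clear. For $f$ as in (G2), Taylor's formula gives $|\cL f|\le Ch^4r^{-4}\osc f$ in $B$. Comparison with a quadratic function gives (G2) with $\lambda=0$. Condition (G3) follows from the gradient estimate for discrete harmonic functions \cite[Theorem 1.7.1]{Law}. Theorem \ref{main} now gives the pointwise bound in case (A).

In case (B), $\cL f$ and $\cL g$ are $O(h^2)$ at vertices of $V$ with a cut edge, and $O(h^4)$ at the other vertices of $V$. Comparison with $Ch^2(C-|x|^2+\mathbf 1_{\cX\setminus\Gamma})$ shows that Proposition \ref{collar} applies with $\nu=Ch^2$. In both cases the second bound follows from the first, because $\sigma^{-4\gamma}$ is integrable by Lemma \ref{growth}(iii).

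Suppose that the error is $o(h^{3/2})$ along a sequence $h\to0$. Rescaling by $h$ at the $Y$-point, we find that a rotated copy of $Y$ solves \eqref{scheme} exactly on a translate of $\bZ^d$. In one sector its nonzero component is $\operatorname{Re}(\zeta\cdot x)^{3/2}$, where $\zeta\in\mathbb C^d$ has orthonormal real and imaginary parts. At lattice points deep inside this sector the equation reads
\[
\operatorname{Re}\sum_{m\ge1}\binom{3/2}{2m}P_m\,(\zeta\cdot x)^{3/2-2m}=0,\qquad P_m=\sum_{j=1}^d\zeta_j^{2m}.
\]
Since $\zeta\ne0$, Newton's identities show that some $P_m$ is nonzero. Take the first one, and let $x\to\infty$ in all directions of the sector. We get $\operatorname{Re}(P_me^{\mathrm i(3/2-2m)\vartheta})=0$ for an interval of angles $\vartheta$, which is impossible.
\end{proof}

\begin{remark}
The estimate \eqref{est} is false for $\gamma>1/2$. Take $u=Y$ in case (A). On compact subsets of $D\cap\{Y_1>0\}$ we have $h^{-2}\cL(v_1-Y_1)=\frac16h^2\partial_1^4Y_1+O(h^4)$. Summing against a smooth test function shows that the error there is not $o(h^2)$.
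\end{remark}

\subsection{Random geometric graphs}

Let $\cX$ consist of $n$ independent samples from a smooth positive density $\rho$ on $\bT^d$, and let $a=\rho^2$. Let $\eta:[0,\infty)\to[0,\infty)$ be nonincreasing, with $\eta(1/2)>0$ and $\eta=0$ on $(1,\infty)$. For $x\neq y$ put
\[
w_{xy}=\frac1{n\veps^{d+2}}\,\eta\Big(\frac{|x-y|}\veps\Big),\qquad\text{and let}\qquad\delta=\sqrt{\frac{\log n}{n\veps^d}} .
\]
The normalization of the weights does not affect \eqref{scheme}. The connectivity threshold corresponds to $\delta\asymp1$.

\begin{theorem}\label{random}
Let $\gamma\in[0,1/2)$, and let $\veps+\delta$ be sufficiently small. Each of the following holds with probability at least $1-n^{-2}$.
\begin{enumerate}[(i)]
\item In case (A), $|v-u|\le C\delta+C\veps^{3/2}\big(\veps/(\veps+\sigma)\big)^\gamma$ on $\cX\setminus\Gamma$.
\item In case (B), $|v-u|\le C(\veps+\delta)$ on $\cX\setminus\Gamma$.
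\item In either case, if the unlabeled region contains a $Y$-point, then $\max_{\cX\setminus\Gamma}|v-u|\ge c\veps^{3/2}$.
\end{enumerate}
If $\veps\to0$ and $n\veps^d/\log n\to\infty$, then in both cases, almost surely, the proportion of unlabeled vertices to which $v$ assigns no class, or a class different from that of $u$, tends to zero.
\end{theorem}

\begin{proof}
By Propositions \ref{scalar} and \ref{oscil} in the Appendix and interior derivative estimates, the graph is $(\veps,C\delta,M)$-accurate with the stated probability, for a fixed $M$. Theorem \ref{main} gives (i). In case (B), Proposition \ref{scalar} applies to multiples of $f$ and $g$ in the collar $V$, with $r=1$ and $\omega=C\veps$. So Proposition \ref{collar} holds with $\nu=C(\veps+\delta)$, which gives (ii).

For (iii), symmetry shows that the $\eta$-weighted average of each $\hat Y_i$ over the unit ball is negative. By continuity, these averages are at most $-c$ for all unit balls centered in some small ball on which $|Y|\ge c$. Rescale by $\veps$ at the $Y$-point and use Bernstein's inequality. With the stated probability there is an unlabeled vertex $x$ with $|u(x)|\ge c'\veps^{3/2}$ and $\cA\hat u_i(x)\le-c'\veps^{3/2}$ for all $i$. If the error were everywhere less than $c'\veps^{3/2}$, then \eqref{scheme} would give $v(x)=0$, a contradiction.

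Finally, $v$ assigns the class of $u$ wherever $|u|>|v-u|$. The set $\{u=0\}$ has measure zero, since by \eqref{freq} it omits a fixed fraction of every small ball. The last assertion follows from the Borel--Cantelli lemma and the law of large numbers.
\end{proof}

\section{Conclusion}

On graphs satisfying (G1)--(G3), the interior error of segregation learning is controlled by the error on the labels, the error of Laplace learning, and a term of size $h^{3/2}$ concentrated near the junctions. On grids and random geometric graphs this last term is present at every $Y$-point. With labels on smooth regions, the method is consistent with the continuous segregation model down to the connectivity scale. The constants come from compactness and are not explicit. We have not settled the endpoint $\gamma=1/2$, and we do not claim that the sampling term $\delta$ is optimal.

\section{Appendix}

Here we prove the two scalar estimates used for random geometric graphs. They adapt the classical arguments of Stampacchia \cite{Sta} and Moser \cite{Mos}. We write
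\[
\langle f,g\rangle=\frac1n\sum_xf(x)g(x),\qquad\|\varphi\|_q^q=\frac1n\sum_x|\varphi(x)|^q,
\]
\[
\|\nabla\varphi\|_q^q=\frac{\veps^{2-q}}n\sum_{x,y}w_{xy}|\varphi(x)-\varphi(y)|^q .
\]

Divide $\bT^d$ into equal cubes $Q$ whose diameter is comparable to $\veps$ and at most $\veps/4$. Write $Q\sim Q'$ if $\dist(Q,Q')\le\veps$. For a function $f$ put
\[
T_{Q'}f(x)=\sum_{y\in Q'}w_{xy}(f(x)-f(y)),\qquad F_{QQ'}f=\frac1n\sum_{x\in Q}T_{Q'}f(x).
\]
Let $\bar T_{Q'}f$ and $\bar F_{QQ'}f$ be the same expressions with each normalized sum $\frac1n\sum$ replaced by the integral against $\rho$. With probability at least $1-n^{-2}$, every cube contains between $cn\veps^d$ and $Cn\veps^d$ vertices, and
\begin{equation}\label{conc}
|T_{Q'}P(x)-\bar T_{Q'}P(x)|\le C\delta\veps^{-2},\qquad|F_{QQ'}P-\bar F_{QQ'}P|\le C\delta\veps^{d-2}.
\end{equation}
Here $Q\sim Q'$ are arbitrary, $x$ is any vertex in $Q$, and $P$ is any monomial of degree at most three in $(\cdot-c_Q)/\veps$, where $c_Q$ is the center of $Q$. The first bound is Bernstein's inequality, conditionally on $x$. The second follows from the first and Bernstein's inequality for $\frac1n\sum_{x\in Q}\bar T_{Q'}P(x)$. The union bound involves $O(n)$ events. We work on this event, with $\veps+\delta$ small.

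Vertices in equal or touching cubes are at distance at most $\veps/2$. So the graph is connected, $\deg\asymp\veps^{-2}$, and (G1) holds. If $\varphi_Q$ is the mean of $\varphi$ over the vertices in $Q$, Jensen's inequality gives, for $q=1,2$,
\begin{equation}\label{cubes}
\frac1n\sum_Q\sum_{x\in Q}|\varphi(x)-\varphi_Q|^q+\veps^d\sum_{Q\sim Q'}|\varphi_Q-\varphi_{Q'}|^q\le C\veps^q\|\nabla\varphi\|_q^q .
\end{equation}
This bound also holds locally. It allows us to apply the Sobolev and Poincar\'e inequalities of the lattice to the means $\varphi_Q$.

\begin{proposition}[Accuracy of Laplace learning]\label{scalar}
Let $\veps\le r\le1$. Let $V\subset\bT^d$ have diameter at most $d\cdot r$ and omit a ball of a fixed radius. Suppose that $|\nabla^jf|\le r^{-j}$ for $1\le j\le4$ and $|\rdiv(\rho^2\nabla f)|\le\omega$ in the $2\veps$-neighborhood of $V$. Then
\[
|f^V-f|\le C\big(\delta+\veps^2/r^2+\omega r^2\big)\quad\text{on }\cX\cap V.
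\]
\end{proposition}

\begin{proof}
Let $\varphi$ be supported in $V$, and let $m\le Cr^d$ be the fraction of all vertices at which $\varphi\ne0$. By \eqref{cubes}, H\"older's inequality and the $\ell^1$ Sobolev inequality of the lattice,
\begin{equation}\label{FK}
\|\varphi\|_1\le C(m^{1/d}+\veps)\|\nabla\varphi\|_1\le Cr\|\nabla\varphi\|_1 .
\end{equation}

Put $\beta=\delta/r+\veps^2/r^3+\omega r$ and $\bar Tf=\sum_{Q'}\bar T_{Q'}f$. On cubes that meet $V$, Taylor's formula and the symmetry of the kernel give
\[
\bar Tf=-c_\eta\,\rho^{-1}\rdiv(\rho^2\nabla f)+O(\veps^2r^{-4}),
\]
so $|\bar Tf|\le C\beta/r$. Near such a cube, $f$ is the sum of a constant, a combination of the monomials $P$ with coefficients $O(\veps/r)$, and a remainder $O(\veps^4/r^4)$. Hence \eqref{conc} gives
\[
|\cL f|\le C\beta/\veps,\qquad|F_{QQ'}f-\bar F_{QQ'}f|\le C\beta\veps^{d-1}
\]
on these cubes. Both fluxes are antisymmetric in $Q,Q'$, and therefore
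\begin{align*}
\langle\cL f,\varphi\rangle={}&\frac1n\sum_Q\sum_{x\in Q}\cL f(x)(\varphi(x)-\varphi_Q)+\sum_Q\varphi_Q\int_Q\bar Tf\,\rho\\
&+\frac12\sum_{Q\sim Q'}(F_{QQ'}f-\bar F_{QQ'}f)(\varphi_Q-\varphi_{Q'}).
\end{align*}
By \eqref{cubes} and \eqref{FK}, this is at most $C\beta\|\nabla\varphi\|_1$.

Let $z=f-f^V$, extended by zero, and take $\varphi=(z-t)^+$ with $t\ge0$. Write $m=m(t)$. Then
\[
\|\nabla\varphi\|_1^2\le Cm\|\nabla\varphi\|_2^2\le Cm\langle\cL f,\varphi\rangle\le Cm\beta\|\nabla\varphi\|_1 .
\]
So \eqref{FK} gives $\|(z-t)^+\|_1\le C\beta m(m^{1/d}+\veps)$. As long as $m\ge\veps^d$, raising $t$ by $C\beta m^{1/d}$ at least halves $m$. We reach a level $t\le C\beta r$ with $m\le\veps^d$, and there $\|(z-t)^+\|_1\le C\beta\veps^{d+1}$. This implies $\cA z\le t+C\beta\veps$. Hence $z=\cA z+\cL f/\deg\le C\beta r$ in $V$. The same argument applies to $-z$.
\end{proof}

\begin{proposition}[Oscillation bound]\label{oscil}
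Condition (G3) holds with $h=\veps$ and a constant $M$ independent of $n$ and $\veps$.
\end{proposition}

\begin{proof}
Let $r$ be small and $r/\veps$ large. All balls are concentric, and averages are taken over vertices. Let $G\ge0$ be graph subharmonic in $B_r$. Testing with $\chi^2G$, where $\chi$ is supported in $B_r$, gives
\[
\sum_{x,y}w_{xy}\big((\chi G)(x)-(\chi G)(y)\big)^2\le\sum_{x,y}w_{xy}G(x)G(y)\big(\chi(x)-\chi(y)\big)^2 .
\]
Also $G\le\cA G$ is bounded by a constant times the sum of the nearby cube means. With $\theta=d/(d-1)$, the lattice Sobolev inequality and \eqref{cubes} yield
\[
\Big(\fint_{B_{t'}}G^{2\theta}\Big)^{1/(2\theta)}\le\frac{Cr}{t-t'}\Big(\fint_{B_t}G^2\Big)^{1/2}\qquad\text{if } r/4\le t'\le t-8\veps,\quad t\le r .
\]
Apply this to the graph subharmonic functions $G^{\theta^j}$, with $t_0=r$ and $t_j-t_{j+1}=2^{-j-3}r+8\veps$. Stop at the first $j$ with $\theta^j\ge\log(r/\veps)$. Then $t_j\ge r/2$. For $q=2\theta^j$ we have $G^q\le\cA G^q\le C(r/\veps)^d\fint_{B_{t_j}}G^q$ in $B_{r/4}$. Since $(r/\veps)^{d/q}\le C$, it follows that
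\begin{equation}\label{local}
\max_{B_{r/4}}G\le C\Big(\fint_{B_r}G^2\Big)^{1/2}.
\end{equation}

Now let $g$ be graph harmonic in $B_r$, with $0\le g\le1$ in $B_{2r}$. Replacing $g$ by $1-g$ if necessary, assume that $g\ge1/2$ at half of the vertices of $B_{r/4}$. Put $\tilde g=g+\xi$ with $\xi>0$. Test the equation with $\chi^2/\tilde g$, where $\chi$ is supported in $B_r$, equals $1$ in $B_{r/2}$, and has Lipschitz constant $C/r$. This gives
\[
\sum_{x,y\in B_{r/2}}w_{xy}\frac{(\tilde g(x)-\tilde g(y))^2}{\tilde g(x)\tilde g(y)}\le\sum_{x,y}w_{xy}\big(\chi(x)-\chi(y)\big)^2\le Cnr^{d-2}.
\]
The function $G=(-\log(2\tilde g))^+$ is graph subharmonic, and it vanishes at half of the vertices of $B_{r/4}$. Since $\log^2(b/b')\le(b-b')^2/(bb')$, the Poincar\'e inequality gives $\fint_{B_{r/4}}G^2\le C$. By \eqref{local}, $G\le C$ in $B_{r/16}$. Letting $\xi\to0$, we get $g\ge c$ there. So the oscillation of a graph harmonic function decreases by a fixed factor from $B_{2r}$ to $B_{r/16}$. A fixed number of iterations gives (G3).
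\end{proof}

\end{document}
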